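# The Transmission Cost of Exact Data Allocation over Dynamic Networks That May Lose Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many transmissions are needed to compute an optimal data allocation exactly, and then fall silent, over an undirected dynamic network with $n$ nodes and $m$ links. Nodes see the IDs of their current neighbors, but know neither $n$ nor how long a link may stay down. We ask for algorithms that remain correct when each node loses up to $f$ links for good, provided the remaining links connect the network. We show that (i) every such algorithm, even a randomized one, needs $\Omega(n\min\{m,(f+1)n\})$ transmissions in the worst case, and (ii) for IDs and inputs of a known length $O(\log n)$, a randomized algorithm with $O(\log n)$-bit messages meets this bound within a factor $O(\log^3 n)$. We also show that (iii) a deterministic algorithm tolerating $F$ lost links in total needs $\Omega(n\min\{m,(F+1)^{2/3}n\})$ transmissions. The lower bounds allow messages of any length and are attained when no link is actually lost. The down times they use are bounded, but depend on the algorithm.

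## I. Introduction

In a wireless grid, devices share their storage so that each fills the same fraction of its memory. This fraction is the total amount of data divided by the total capacity. Since radio use is expensive, the devices should compute it with few transmissions and then stop.

Rikos, Hadjicostis and Johansson [1] proposed an algorithm for this task over dynamic networks that uses no global parameter. Partial sums perform random walks and merge. A node broadcasts its state whenever the state changes, and again whenever it meets a neighbor that has not heard it. A state takes $O(n)$ values, so this rule costs $O(nm)$ broadcasts, in addition to the random walks. In [1], the number of transmissions is examined by simulation only.

The analysis in [1] assumes that every link returns within an unknown window. If this is certain, using every link for every update is wasteful. A link may, however, disappear permanently, for example when a sensing radius shrinks. A node that does not know the window cannot tell such a link from a slow one. We determine how much of the cost $nm$ can be saved as a function of the number of losses to be tolerated.

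**Main Contributions.** All bounds below are worst-case over the unknown window.

- If each node may lose $f$ links, every algorithm needs $\Omega(n\min\{m,(f+1)n\})$ expected transmissions. For $f\ge m/n$, the order $nm$ therefore cannot be improved; see Theorem 1.
- For deterministic algorithms, the order $nm$ is already forced by $(m/n)^{3/2}$ possible losses in the whole network. On complete graphs, tolerating the loss of an $O(1/\sqrt n)$ fraction of the links costs as much, up to a constant, as tolerating arbitrary losses; see Theorem 2.
- For IDs and inputs of a known length $O(\log n)$, we give an always correct randomized algorithm with quantized messages that matches the first bound within $O(\log^3n)$. It converges in $O(ln\log^3n)$ steps, where $l$ is the window; see Algorithm 1 and Theorem 3.

To our knowledge, no earlier work bounds the transmission cost of this problem in terms of the number of tolerated link losses. Related results are compared in Section V.

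## II. Notation and Background

For probability distributions on a finite set, $H(\pi)$ is the entropy in nats and $d(\pi,\pi')=\max_S|\pi(S)-\pi'(S)|$ is the total variation distance.

**Graph-Theoretic Notions.** A *schedule* is a sequence of undirected graphs $\mathcal G[k]=(\mathcal V,\mathcal E[k])$, $k=0,1,\dots$, fixed before the execution. The edges of $\mathcal E[k]$ are *active* at step $k$. The *nominal graph* is the union of all $\mathcal G[k]$, and has $n$ nodes and $m$ edges. One of its edges is *lost* if it is active only finitely often, and *live* otherwise.

A schedule is *admissible* if its live edges form a connected spanning graph and, for some $l$, each live edge is active at least once in any $l$ consecutive steps. An admissible schedule with no lost edge is *loss-free*. Up to a factor of two in $l$, this is Assumption 1 of [1].

**Node Operation.** Nodes have unique IDs. In each step, a node reads the IDs of its current neighbors, may transmit to them, receives the messages sent to it in that step, and updates its output. A broadcast counts as one transmission, and so does a direct message.

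The *view* of a node is its sequence of neighbor sets and received messages. Its actions may depend arbitrarily on its view, ID, input, the step number and random coins. Nodes know neither $n$ nor $l$. They may know the length of the IDs and the number of losses to be tolerated.

**Data and Memory.** Node $v$ has an integer capacity $\nu_v\ge1$ and an integer load $a_v\ge0$. The load consists of the data $\delta_v$ that $v$ already stores and the new data arriving at $v$. An *instance* is a schedule together with these inputs.

## III. Problem Formulation

As in [1], the optimal allocation is

$$
z^*=\frac{\sum_v a_v}{\sum_v\nu_v},\qquad w_v^*=z^*\nu_v-\delta_v .
$$

Each node can pass between $z^*$ and $w_v^*$ locally, so we take $z^*$ as the desired output. An execution *succeeds* if it has finitely many transmissions and all outputs equal $z^*$ from some step on.

**Definition 1.** An algorithm is *$f$-tolerant* if it succeeds with probability at least $2/3$ on every admissible instance in which each node is incident to at most $f$ lost edges.

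The setting of [1] is $f=0$. A benchmark for all $f$ is *flooding*, in which every node sends every record $(\mathrm{ID},a_v,\nu_v)$ that it learns once to each neighbor. Flooding succeeds on all admissible instances with at most $2nm$ transmissions.

## IV. Lower Bounds on the Number of Transmissions

We build schedules with at most one active edge per step, and describe them by *words*. Each letter of a word is an edge or a blank. An *$A$-word* uses only blanks and edges of the set $A$. A transmission by a node with no active edge reaches nobody, and we disregard it in the lower bound proofs. Every other transmission has one sender and one receiver.

Let $c(\omega)$ be the expected number of transmissions during the finite word $\omega$. Any finite word extends to a loss-free schedule on any connected graph containing its letters: activate all edges in all later steps. It therefore suffices to find a word with large $c(\omega)$, and we may assume that $c$ is bounded on the words over the graph under consideration.

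**Lemma 1.** *Suppose $c$ is bounded. For every word $\omega$, edge set $A$ and $\varepsilon>0$, there is an extension $\omega'$ of $\omega$ by an $A$-word with the following property. Along any continuation of $\omega'$ by a finite or infinite $A$-word, the probability of a further transmission is at most $\varepsilon$.*

*Proof.* Choose $\omega'$ with $c(\omega')$ within $\varepsilon$ of the supremum over all extensions of $\omega$ by $A$-words. The expected number of further transmissions is then at most $\varepsilon$. ∎

We say that $\omega'$ is *locked for $A$*. This device is the analogue of the locking sequences of Blum and Blum [11].

### A. A Bound on the Losses of Each Node

**Theorem 1.** *Let $n\ge3$, $n-1\le m\le\binom n2$ and $f\ge0$. For every $f$-tolerant algorithm there is a loss-free instance with $n$ nodes, $m$ edges, unit capacities and loads in $\{0,1\}$ on which the expected number of transmissions is at least*

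$$
\tfrac1{180}\,n\min\{m,(f+1)n\}.
$$

*Proof.* See Appendix A. ∎

The idea is as follows. About $n/2$ nodes make their first contact one at a time, and each changes $z^*$. We hold the news of each change behind a cut until the informed side is locked. Any edge of the cut could be its only live edge, so the informed endpoint of each must be prepared to transmit. We trigger these transmissions toward one uninformed node, and then move the cut past that node. The principle that a node addressed by too few others can be cut off goes back to Dolev and Reischuk [12].

### B. A Bound on the Total Number of Losses

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. Let $n\ge3$, $n-1\le m\le\binom n2$ and $F\ge0$. Suppose a deterministic algorithm succeeds on every admissible instance with at most $F$ lost edges in total. Then, on some loss-free instance with $n$ nodes, $m$ edges, unit capacities and loads in $\{0,1\}$, its number of transmissions is at least*

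$$
\gamma\,n\min\{m,(F+1)^{2/3}n\}.
$$

*Proof.* See Appendix B. ∎

The argument for Theorem 1 threatens to remove almost a whole cut, which takes order $s^2$ losses in a clique of $s$ nodes. Theorem 2 forces $\Omega(s^2)$ transmissions with a threat of only $O(s^{3/2})$ losses. It grows a chain of $\sqrt s$ nodes, none of which would speak to its neighbors on the chain. Every extension of the chain creates a new set of nodes that must be alerted, at an average cost of $\Omega(s^{3/2})$.

**Remark 1.** In both theorems the window $l$ is finite, but it depends on the algorithm and may be very large. The theorems constrain guarantees that hold for all $l$, such as the $O(nm)$ broadcasts of [1]. They do not exclude better bounds for small $l$.

## V. Quantized Data Allocation with Near-Optimal Transmission Cost

We now present an algorithm that floods the records over a sparse set of *kept* edges. It selects these edges as they appear, without knowing which will be lost.

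**Assumption 1.** IDs, loads and capacities are $b$-bit integers, where $b=O(\log n)$ is known to the nodes.

Since $n\le2^b$, we may assume $f<2^b$. Set

$$
K=16(f+1)b,\qquad T=32b^2,\qquad \eta=2^{-3b-10}.
$$

The algorithm has stages $0,\dots,T$, which run concurrently. A node holds at most one *label* per stage. A label consists of:

- a *name*, which is the ID of its creator and the stage for which it was created;
- a distribution on node IDs whose probabilities are multiples of $\eta$;
- fair coins with indices $0,\dots,T-1$, drawn by its creator.

Two labels are *close* if their distributions satisfy $d<3/4$, and *far* otherwise. A label fits in $O(n)$ messages of $O(b)$ bits.

---

**Algorithm 1: Data Allocation Tolerating $f$ Lost Links per Node**

**Initialization.** Node $v$ creates a stage-0 label whose distribution is concentrated on $v$. Each edge enters stage 0 when it first appears.

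**Iteration.** For each $t<T$ for which it has a stage-$t$ label, node $v$ does the following.

1. It sends the name of that label once over each edge that enters stage $t$.
2. It answers each name received in stage $t$ with one verdict. In every step, after processing completed fetches, it examines the unanswered names in order of arrival and applies the first rule that fits:
   - **DROP**, if the name belongs to its own label, or to a label fetched in this stage that is close to its own;
   - **PASS**, if it has finished stage $t$;
   - **KEEP**, if fewer than $2(f+1)$ of its stage-$t$ fetches are open. This opens a *fetch*, which is completed when the neighbor has sent back its entire stage-$t$ label.

   If no rule fits, the name waits.
3. It *finishes* stage $t$ when $2K$ fetches are completed. It forms its stage-$(t+1)$ label from its own distribution $\pi$ and these $2K$ labels.
   - **Mixing.** If at least $K$ are far from its own label, let $\pi_1,\dots,\pi_K$ be the distributions of the first $K$ of those. It creates a label with distribution $\frac12\pi+\frac1{2K}\sum_i\pi_i$. Each probability is rounded up or down to a multiple of $\eta$, by a fixed rule that preserves the sum.
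   - **Adoption.** Otherwise, it copies the first close label whose coin $t$ is heads, or the first close label if there is none.

An edge that receives two PASS verdicts in stage $t$ enters stage $t+1$. An edge is *kept* if it receives a KEEP verdict or enters stage $T$. Each node sends every record it knows once over each edge that it knows to be kept.

Messages have $O(b)$ bits and are queued per edge. When the edge is active, each endpoint sends one queued message, if it has any. Lower stages have priority, and records come last. All ties are broken deterministically.

**Output.** The sum of the loads divided by the sum of the capacities, over the distinct known records.

---

### A. Operation over Dynamic Graphs

Fix an execution on an admissible instance with at most $f$ lost edges per node. Let $C(v)$ be the component of $v$ in the graph of edges that are live and eventually kept. Although $v$ does not know which edges are live, its labels are concentrated on $C(v)$. This makes DROP safe.

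**Lemma 2.** *The distribution $\pi$ of every label held by $v$ satisfies*

$$
\pi(\mathcal V\setminus C(v))\le \frac{H(\pi)}{8b}\le\frac18 .
$$

*If $u$ and $v$ hold close labels in the same stage, then $C(u)=C(v)$.*

Mixing raises the entropy, which cannot exceed $\ln n$. Adoption lets a name survive only while its coins show heads, except in rare cases. Together these facts limit the number of stages.

**Lemma 3.** *With probability $1-O(1/n)$, no node obtains a stage-$T$ label.*

*Proofs.* See Appendix C. ∎

**Comparison with Previous Works.** In a static network with known neighbor IDs, a broadcast takes $O(n)$ long messages [3], or $n\,\mathrm{polylog}\,n$ short messages with randomization [4]. When link failures are reported to their endpoints, a spanning tree can be maintained with $O(n)$ amortized messages per change [5]. In Theorems 1 and 2, by contrast, a single change can cost $\Omega(m)$ transmissions of any length.

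Casteigts et al. [2] give broadcast algorithms for recurrent links. The solvability and memory cost of eventual silence are studied in [7] and [8]. The closest transmission lower bound that we know is due to Ahmadi et al. [6], who prove that $\Omega(n^2/\log^2n)$ broadcasts per token are needed. Their bound concerns token forwarding against an adaptive adversary, with nodes that do not know their neighbors before transmitting. Theorem 1 allows arbitrary messages, known neighbors and a schedule fixed in advance. Their networks are connected at every step and ours are not, so neither result implies the other.

Bodwin, Haeupler and Parter [9] introduced subgraphs that preserve connectivity under $f$ edge faults per node. Parter and Tzalik [10] showed that their optimal size is $\Theta(fn\log(n/f))$. Those constructions are centralized, and their size lower bounds do not apply to algorithms that choose links adaptively. Algorithm 1 selects its edges distributively, while the losses occur. Its adoption rule follows the cluster sampling of Baswana and Sen [13]. Entropy as a measure of progress under averaging comes from the cut-matching game of [14].

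### B. Convergence and Cost of Algorithm 1

**Theorem 3.** *Let Assumption 1 hold. On every admissible instance with at most $f$ lost edges per node:*

1. *every execution of Algorithm 1 succeeds;*
2. *after $O(ln\log^3n)$ steps, all outputs equal $z^*$ and no live edge carries another message;*
3. *the expected number of transmissions is $O(n\min\{m,(f+1)n\log^3n\})$.*

*Proof.* See Appendix D. ∎

## VI. Conclusions and Future Directions

We determined, within a factor $O(\log^3n)$, the worst-case transmission cost of exact data allocation when each node may lose $f$ links. In the setting of [1] the cost is nearly quadratic. It grows linearly with $f$ until it reaches the cost $\Theta(nm)$ of flooding.

For a total budget of $F$ losses, Theorem 2 is tight for deterministic algorithms when $F\ge(m/n)^{3/2}$. Below this threshold, a polynomial gap remains between its factor $F^{2/3}$ and the factor $F$ that follows from Theorem 3. We also do not know whether Theorem 2 extends to randomized algorithms, or how many of the logarithmic factors in Theorem 3 are necessary.

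## Appendix A: Proof of Theorem 1

**The graph.** Put $h=\lceil n/2\rceil$ and $\kappa=\max\{1,\min\{f,\lfloor m/n\rfloor\}\}$. Then

$$
\tfrac12\min\{f+1,m/n\}\le\kappa\le h-1 .
$$

The *core* has nodes $u_1,\dots,u_h$ of load 0, with $u_i$ adjacent to $u_j$ when $0<|i-j|\le\kappa$. It has $\sum_{i=1}^{h-1}\min\{i,\kappa\}\ge\kappa h/2$ edges. Attach leaves $x_1,\dots,x_{n-h}$ of load 1 to $u_1$. The graph has at most $\kappa(n-1)\le m$ edges. Any additional edges needed to reach $m$ appear only after our word ends.

Let $\mathcal G_t$ consist of the core and the first $t$ leaves. The optimal ratios $t/(h+t)$ of these graphs are distinct. Write $E(S)$ for the edges inside a node set $S$, and use Lemma 1 with $\varepsilon=1/24$.

**The word.** We proceed in rounds $t=1,\dots,n-h$. Before round $t$, only edges of $\mathcal G_{t-1}$ have been used. First extend the current word to a word $\omega_0$ that is locked for the edges of $\mathcal G_{t-1}$. Define

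$$
I_i=\{x_1,\dots,x_t,u_1,\dots,u_i\},\qquad U_i=\{u_{i+1},\dots,u_h\}.
$$

For $i=1,\dots,h-1$, extend the word to a word $\omega_i$ locked for $E(I_i)$. Then append one *test* for each of the $\min\{i,\kappa\}$ neighbors $u\in I_i$ of $u_{i+1}$. The test of $u$ uses only edges of $E(I_i)\cup\{uu_{i+1}\}$. Hence the nodes of $U_i$ are isolated between the ends of $\omega_0$ and $\omega_i$.

**A test.** Let $\omega_i\zeta$ be the current word, where $\zeta$ consists of the earlier tests for this $i$. Write $\zeta|_u$ for $\zeta$ with all letters not incident to $u$ replaced by blanks. Let $\rho$ list the edges of $E(I_i)\cup E(U_i)\cup\{uu_{i+1}\}$. Consider three schedules, run with the same coins:

- $X=\omega_i\,(\zeta|_u)\,\rho\rho\rho\cdots$, on the nodes of $\mathcal G_t$;
- $X'$, obtained from $X$ by blanking the edge $x_tu_1$, on the nodes of $\mathcal G_{t-1}$;
- $X''$, obtained from $X$ by blanking all letters after $\omega_i$ that are outside $E(I_i)$.

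Removing nodes that are always isolated does not affect the other nodes.

Both $X$ and $X'$ are admissible, and all their lost edges join $I_i$ to $U_i$. If $\kappa=1$, no edge is lost. Otherwise each node loses at most $\kappa\le f$ edges. Moreover, $X'$ continues $\omega_0$ with edges of $\mathcal G_{t-1}$, and $X''$ continues $\omega_i$ with edges of $E(I_i)$. Thus, with probability at least $1-\frac23-2\varepsilon=\frac14$, all of the following hold:

- the algorithm succeeds on $X$ and on $X'$;
- $X'$ has no transmission after $\omega_0$;
- $X''$ has no transmission after $\omega_i$.

Assume this event. Until a message is delivered in $X$ after $\omega_i$, the nodes of $U_i$ have the same views as in $X'$, and the nodes of $I_i\setminus\{u\}$ have the same views as in $X''$. So only $u$ can transmit first. If nobody transmits, then $u_h$ has the same outputs in $X$ and $X'$ forever, although the optimal ratios differ. Hence $u$ transmits after $\omega_i$ without having received anything since $\omega_i$.

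For a sufficiently large $r$, this happens within the prefix $\omega_i(\zeta|_u)\rho^r$ with probability at least $1/5$. The test of $u$ is the word $(\rho^r)|_u$, appended to $\omega_i\zeta$. In the resulting word, $u$ sees exactly the neighbors that it sees in that prefix of $X$. Therefore, with probability at least $1/5$, it either receives or sends a message between the end of $\omega_i$ and the end of its test.

**The count.** A transmission involves two nodes, so the tests for index $i$ contain at least $\min\{i,\kappa\}/10$ expected transmissions. Summing over $i$ and $t$ gives at least

$$
\frac{(n-h)h\kappa}{20}\ge\frac{n^2\kappa}{90}\ge\frac{n\min\{m,(f+1)n\}}{180},
$$

where we used $(n-h)h=\lfloor n^2/4\rfloor\ge2n^2/9$. ∎

## Appendix B: Proof of Theorem 2

**The graph.** Let $q\ge0$ be the largest multiple of 4 with $6q^3\le F$ and $8q^2\le m/n$. If $q<16$, the claimed bound is $O(n^2)$ and follows from Theorem 1 with $f=0$. Otherwise put

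$$
s=q^2,\qquad \theta=q^3\le s^2/16,\qquad r=\lfloor n/(8s)\rfloor\ge n/(16s).
$$

By the choice of $q$, we have $s=\Omega(\min\{m/n,(F+1)^{2/3}\})$.

The core is a row of $r$ cliques. Clique $j$ consists of two *junctions* $g_{j-1},g_j$ and three private blocks of $s$ nodes each. The core has at most $4sr\le n/2$ nodes, all of load 0. The other nodes are leaves $x_1,x_2,\dots$ of load 1, attached to $g_0$. There are at most $8s^2r+n\le2ns\le m$ edges. Define $\mathcal G_t$ as in Appendix A.

**Quiet nodes and armed edges.** Fix the word built so far and an edge set $A$. An *$A$-pattern* for $u$ is an $A$-word whose edges are all incident to $u$. We say that $u$ *arms* an edge $e$, relative to $A$, if some $A$-pattern, with no messages delivered to $u$, keeps $u$ silent until its last step and then makes it transmit over $e$. If $u$ arms no edge, it is *quiet on $A$*. Two facts follow from the definition.

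- A node is quiet on $A$ minus the edges that it arms.
- While a node undergoes an $A$-pattern without sending or receiving, the set it arms can only shrink. In particular, a quiet node that receives nothing stays quiet.

**Rounds.** Round $t$ begins by extending the word to a word $\omega_0$ locked for the edges of $\mathcal G_{t-1}$, with $\varepsilon=1/2$. Since the algorithm is deterministic, no continuation by these edges has a transmission. Hence every node of $\mathcal G_{t-1}$ is quiet on them.

We then treat the cliques $j=1,\dots,r$ in order. While treating clique $j$, we activate no edge at $g_j$ or in a later clique. When its treatment starts, its blocks, $g_j$ and all later cliques have therefore been isolated since $\omega_0$. We will force $s^2/256$ transmissions per clique. Over at least $n/2$ rounds, the total is at least $n^2s/8192$, which proves the theorem.

**Phases.** Fix $t$ and $j$. Call the blocks $B_0,B_1,B_2$, with indices modulo 3. There are at most $q$ phases, numbered $p=0,1,\dots$. In phase $p$ we maintain:

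- a *chain* $c_0=g_j,c_1,\dots,c_p$ of nodes of clique $j$;
- a *pool* $P\subseteq B_p$, disjoint from the chain, with $|P|\ge s/2$ at the start of the phase;
- a set $\Phi$ of *banned* edges between $B_p$ and $B_{p-1}$.

The *inner* nodes are the first $t$ leaves and the nodes of cliques $1,\dots,j$ that are not on the chain. Inner nodes outside $P$ are *free*. Let $A$ be the set of edges between inner nodes, minus $\Phi$. The set $A$ is fixed during a phase, and only its edges are activated. The invariants are:

- **(I1)** Every $v\in P$ is quiet on $A\cup\{vc_p\}$.
- **(I2)** Every node on the chain or in a later clique is quiet on the set formed by the edges of the later cliques, the path $c_0\cdots c_p$, and the edges from $c_p$ to $P$.

They hold initially with $P=B_0$ and $\Phi=\emptyset$. Let $Y$ denote the set of edges armed by free nodes, relative to $A$.

**Settling.** Call an extension by an $A$-word *safe* if no pool node receives a message during it. By (I1), no pool node sends one either. To *settle*, take a safe extension with as many transmissions as possible and, among those, one that minimizes the final $|Y|$. It exists because $c$ is bounded. A settled word has three properties.

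- **(S1)** No safe extension contains a transmission. This follows from maximality.
- **(S2)** Every edge of $Y$ joins a free node to the pool. Suppose instead that a free node $u$ arms an edge to another free node. Play its pattern up to the first transmission. That transmission is received by $u$ or by the other free node, contradicting (S1).
- **(S3)** No safe extension changes $Y$. By (S1) it can only shrink $Y$, and $|Y|$ is minimal.

**Releasing a pool node.** Start from a settled word, and let $v\in P$ be incident to $a$ edges of $Y$. We can remove $v$ from the pool and force $a/2$ transmissions, as follows.

Call a node *touched* once it has sent or received since settling. While some free node $u$ with $uv\in Y$ is untouched, play a pattern by which $u$ arms $uv$, and stop at the first transmission. Here $Y$ is the set at the time of settling.

Such a pattern still exists. Since settling, $u$ has seen only blanks and edges to other nodes that were free at that time. Those letters alone form a safe extension of the settled word and give $u$ the same view. By (S2) and (S3), $u$ still arms $uv$.

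The step at which we stop touches $u$ and one other node. That node is not in $P\setminus\{v\}$, because those nodes are quiet and the first transmission of $u$ goes to $v$. Hence there are at least $a/2$ repetitions, and the invariants hold for the smaller pool.

**Claim.** *For a settled word with $|P|\ge s/4$, we have $|Y|\ge\theta$ or $|\Phi|\ge\theta$.*

Suppose both are less than $\theta$. Let $L$ consist of $A\setminus Y$, the edges of the later cliques, the path $c_0\cdots c_p$, and one edge from $c_p$ to $P$. Continue the word by cycling through $L$ forever, on the nodes of $\mathcal G_t$. Every node is quiet on $L$, so there is no further transmission.

The graph $L$ is connected. By (S2), the free nodes are connected through the earlier cliques and $g_{j-1}$, and the pool is a clique in $L$. The block $B_{p+1}$ has at least $s-q\ge3s/4$ free nodes and meets no banned edge. These nodes have at least $3s^2/16>\theta$ edges of $A$ to the pool, so one of those edges lies in $L$. The chain connects the pool to the later cliques.

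Every lost edge lies in $Y\cup\Phi$ or is an edge of clique $j$ at a chain node. Their number is at most $2\theta+q(3s+1)\le6\theta\le F$. So the algorithm must succeed on this instance.

It must also succeed when $x_t$ is removed and its edge is blanked. That schedule continues $\omega_0$ with edges of $\mathcal G_{t-1}$, so it has no transmission after $\omega_0$. The node $g_j$ has the same view in both instances, but their optimal ratios differ. This contradiction proves the claim.

**Running a phase.** Repeat the following.

1. Settle.
2. End the phase if $|Y|<\theta$. Also end it if $|Y|<s^2/16$ and at least $s/8$ nodes have been released in this phase.
3. Otherwise release a pool node incident to the most edges of $Y$. This forces at least $|Y|/(2s)$ transmissions.

If a phase makes $s/4$ releases, each of the last $s/8$ forced at least $s/32$ transmissions. We then have $s^2/256$ transmissions and move to the next clique. We may therefore assume that every phase ends earlier, so that $|P|\ge s/4$ throughout.

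**Starting the next phase.** At the end of a phase, $|Y|<s^2/16$. Some $v\in P$ is therefore incident to fewer than $s/4$ edges of $Y$. Put $c_{p+1}=v$. The new pool $P'$ consists of the nodes $u\in B_{p+1}$ that are not on the chain and satisfy $uv\notin Y$. It has at least $s-q-s/4\ge s/2$ nodes. The new banned set $\Phi'$ consists of the edges of $Y$ that meet $P'$. By (S2), they join $B_{p+1}$ to $B_p$.

No edge of $\Phi$ meets $B_{p+1}$. Thus, for $u\in P'$, the edge $uv$ and all edges at $u$ in the new set $A$ belong to the old set $A\setminus Y$. This gives the new (I1). The new (I2) follows from the old (I1) for $v$, and from the old (I2) for the other nodes.

**The count.** A phase that ends with $|Y|\ge\theta$ has made at least $s/8$ releases, each forcing at least $\theta/(2s)$ transmissions. It contributes at least $\theta/16$. If a phase ends with $|Y|<\theta$, then $|\Phi'|<\theta$, and by the claim the next phase ends with $|Y|\ge\theta$. So at least $q/2$ of the $q$ phases contribute, for a total of at least $q\theta/32=s^2/32$. ∎

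## Appendix C: Proofs of Lemmas 2 and 3

We use two standard inequalities [16]. Pinsker's inequality states that $D_{\rm KL}(\pi\|\pi')\ge2d(\pi,\pi')^2$. Also, $|x\ln x-y\ln y|\le\eta\ln(1/\eta)$ for $x,y\in[0,1]$ with $|x-y|\le\eta\le1/e$.

If $\pi$ and $\pi_i$ are far, each is at distance at least $3/8$ from their midpoint $\mu_i$. Hence

$$
H(\mu_i)-\tfrac12H(\pi)-\tfrac12H(\pi_i)
=\tfrac12D_{\rm KL}(\pi\|\mu_i)+\tfrac12D_{\rm KL}(\pi_i\|\mu_i)\ge\tfrac9{32}.
$$

Before rounding, a mixed distribution is the average of the $\mu_i$. Entropy is concave, and rounding changes it by at most $n\eta\ln(1/\eta)\le n\sqrt\eta\le1/32$. The new distribution $\pi^+$ therefore satisfies

$$
H(\pi^+)\ge\bar H+\tfrac14,\qquad \bar H:=\tfrac12H(\pi)+\tfrac1{2K}\sum_{i=1}^KH(\pi_i). \tag{1}
$$

**Proof of Lemma 2.** The inequality $H(\pi)/(8b)\le1/8$ holds because $H(\pi)\le\ln n<b$. We prove the rest by induction on the stage. The bound on $\pi(\mathcal V\setminus C(v))$ is clear at stage 0.

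Suppose it holds at stage $t$. If $C(u)\ne C(v)$, the labels of $v$ and $u$ give $C(v)$ mass at least $7/8$ and at most $1/8$, respectively, so they are far. This proves the last assertion at stage $t$. It also shows that an adopted label comes from a node of the same component, and so satisfies the bound for its new holder.

A mixed label uses $K$ labels fetched over distinct kept edges. At most $f$ of these edges are lost, and the others lead to nodes of $C(v)$. Rounding adds at most $n\eta\le1/(2K)$ to the mass of any set. By induction and (1),

$$
\pi^+(\mathcal V\setminus C(v))\le\frac{\bar H}{8b}+\frac{f+1}{2K}
=\frac{\bar H+1/4}{8b}\le\frac{H(\pi^+)}{8b}. \qquad ∎
$$

**Proof of Lemma 3.** Regard the coins of all possible names as drawn in advance. Coins with index $t$ are consulted only to choose stage-$(t+1)$ labels, and higher stages never delay lower ones. By induction on $t$, the timing of stage $t$, and the names and distributions fetched in it, are determined by the schedule and the coins with index less than $t$.

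A node that adopts in stage $t$ has fetched more than $K$ close labels. Once the first fetch of a close name is completed, no new fetch of that name is opened. Each such name is thus fetched at most $2(f+1)$ times, and the node has at least $K/(2(f+1))=8b$ distinct close names. The probability that coin $t$ is tails for all of them is at most $2^{-8b}$.

There are at most $n(T+1)$ names. By a union bound, with probability $1-O(nT^22^{-8b})=1-O(1/n)$, every adoption uses a head and no name has $8b$ consecutive heads.

Assume this event. A name created for stage $\tau$ and held in stage $t$ was adopted in each of the stages $\tau,\dots,t-1$. Hence $t-\tau<8b$. For $t\ge8b$, every stage-$t$ label was therefore mixed from labels of a stage between $t-8b$ and $t-1$. By (1) and induction, every stage-$t$ label has entropy at least $\frac14\lfloor t/(8b)\rfloor$. For $t=T$ this equals $b>\ln n$, which is impossible. ∎

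## Appendix D: Proof of Theorem 3

**Progress.** We show by induction that there are times $\tau_t=O(t\,lnb)$ with the following property. By time $\tau_t$, every live edge has received both verdicts in each stage below $t$ that it ever enters, and has delivered all its messages of those stages. Take $\tau_0=0$.

After $\tau_t$, stage $t$ has the highest priority on live edges. In each direction, an edge carries one name, at most one verdict and at most one label in this stage. So all stage-$t$ names on live edges arrive within $O(l)$ steps. Likewise, any open fetch on a live edge is completed within $W=O(ln)$ steps.

If a name is waiting at $v$ at the end of a step, then $v$ has not finished stage $t$ and has $2(f+1)$ open fetches. At least $f+1$ of them are on live edges, and are completed within $W$ steps. A name therefore waits at most $2KW/(f+1)=32bW$ steps after $\tau_t$, since by then $v$ has finished and answers every name. Another $W$ steps deliver the remaining verdicts and labels. This gives $\tau_{t+1}=\tau_t+O(lnb)$.

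**Correctness.** By time $\tau_T=O(lnb^3)$, every live edge is kept or has received a DROP verdict. By Lemma 2, the endpoints of a dropped edge lie in the same component of the live kept edges. Since the live graph is connected, the live kept edges connect all nodes.

Divide the time after $\tau_T$ into periods of $l$ steps, and apply the usual pipelining argument [15]. Fix a record and a simple path of live kept edges starting at its owner. By the end of period $p$, the $i$th edge of the path has carried, in the forward direction, either this record or at least $p-i+1$ distinct records. This follows by induction on $p$: if neither holds at the start of the period, the sender knows a record that it has not yet sent over that edge, and sends one.

Thus all nodes know all records after $2n$ periods, and all queues on live edges are empty after $n$ more. Every edge, live or lost, carries finitely many messages. This proves statements 1 and 2.

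**Transmissions.** Names and verdicts cost $O(mT)$ messages. An edge that receives KEEP enters no later stage. Each kept edge therefore carries at most two labels and $2n$ records, which take $O(n)$ messages.

A node issues at most $2K+2(f+1)\le3K$ KEEP verdicts per stage. An edge can enter stage $T$ only if its endpoints have stage-$T$ labels. By Lemma 3, the expected number of kept edges is at most

$$
\min\{m,\;3KTn+O(m/n)\}=O(\min\{m,(f+1)nb^3\}).
$$

Finally, $mT=O(n\min\{m,nb^3\})$, because $b^2=O(n)$ and $m\le n^2$. Statement 3 follows. ∎

## References

[1] A. I. Rikos, C. N. Hadjicostis, and K. H. Johansson, "Optimal database allocation in finite time with efficient communication and transmission stopping over dynamic networks," arXiv:2207.08236, 2022.

[2] A. Casteigts, P. Flocchini, B. Mans, and N. Santoro, "Shortest, fastest, and foremost broadcast in dynamic networks," *Int. J. Found. Comput. Sci.*, 2015.

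[3] B. Awerbuch, O. Goldreich, D. Peleg, and R. Vainish, "A trade-off between information and communication in broadcast protocols," *J. ACM*, 1990.

[4] V. King, S. Kutten, and M. Thorup, "Construction and impromptu repair of an MST in a distributed network with $o(m)$ communication," *Proc. PODC*, 2015.

[5] B. Awerbuch, I. Cidon, and S. Kutten, "Optimal maintenance of a spanning tree," *J. ACM*, 2008.

[6] M. Ahmadi, F. Kuhn, S. Kutten, A. R. Molla, and G. Pandurangan, "The communication cost of information spreading in dynamic networks," arXiv:1806.09847, 2018.

[7] M. K. Aguilera, W. Chen, and S. Toueg, "On quiescent reliable communication," *SIAM J. Comput.*, 2000.

[8] G. Parzych and J. J. Daymude, "Memory lower bounds and impossibility results for anonymous dynamic broadcast," *Proc. DISC*, 2024.

[9] G. Bodwin, B. Haeupler, and M. Parter, "Fault-tolerant spanners against bounded-degree edge failures: Linearly more faults, almost for free," *Proc. SODA*, 2024.

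[10] M. Parter and E. Tzalik, "Connectivity certificate against bounded-degree faults: Simpler, better and supporting vertex faults," arXiv:2411.11054, 2024.

[11] L. Blum and M. Blum, "Toward a mathematical theory of inductive inference," *Information and Control*, 1975.

[12] D. Dolev and R. Reischuk, "Bounds on information exchange for Byzantine agreement," *J. ACM*, 1985.

[13] S. Baswana and S. Sen, "A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs," *Random Structures & Algorithms*, 2007.

[14] R. Khandekar, S. Khot, L. Orecchia, and N. K. Vishnoi, "On a cut-matching game for the sparsest cut problem," Tech. Rep., University of California, Berkeley, 2007.

[15] D. M. Topkis, "Concurrent broadcast for information dissemination," *IEEE Trans. Software Eng.*, 1985.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
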